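# A short proof of consistency for covariance-enhanced discriminant analysis

Claude

*Autonomous unpublished manuscript*

## Summary

Covariance-enhanced discriminant analysis estimates Gaussian class means and a common precision matrix from a nonconcave, doubly penalized likelihood. We give a short, self-contained proof of its main consistency theorem, due to Xu et al. (2015), under their assumptions on eigenvalues, class sizes and dimension. The proof maximizes over a fixed band of eigenvalues, derives two deterministic inequalities, and concludes that the band constraint is inactive. The published statement lacks upper bounds on the two tuning parameters and a constant in one lower bound. We supply these restrictions and show that the theorem is false if any of them is omitted. We also prove the associated theorem on the equal-weight misclassification rate for two classes. That proof avoids selection consistency, which we show can fail under the published conditions.

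*Some key words:* Convergence rate; Graphical lasso; Linear discriminant analysis; Local maximizer; Pairwise fusion.

## 1. Introduction

When many correlated features are used for classification, both the class means and the covariance structure need regularization. Xu et al. (2015) combined the pairwise fusion penalty of Guo (2010) with the graphical lasso penalty (Friedman et al., 2008). Their main result, Theorem 1 of that paper, gives convergence rates for a local maximizer of the resulting criterion, and their other two theorems concern this maximizer. A proof meets two obstacles: (a) the curvature of the log-determinant vanishes as the precision matrix grows; and (b) the criterion is not jointly concave, so the errors in the means and in the precision matrix feed into each other.

For the graphical lasso alone, Rothman et al. (2008) overcame (a) by working on a shrinking sphere, where they expanded the log-determinant with an integral remainder involving Kronecker products. Lam & Fan (2009) extended that argument to other penalties. Later treatments use localization (Sun et al., 2017), or separate curvature bounds for small and large errors (Loh & Wainwright, 2015; Rigollet & Hütter, 2023). For (b), Xu et al. (2015) compare values of the criterion while perturbing the class probabilities, the precision matrix and the means in turn, each at its own rate.

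In this paper, we remove both obstacles by confining the eigenvalues of the precision matrix to a fixed interval. The means can then be bounded first, without knowing that the precision estimator is consistent. A first-order condition and the identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$ bound the precision matrix next, and this bound shows that the confinement is inactive. No shrinking neighbourhood, second-order expansion, division into cases or external concentration lemma is needed. The resulting bounds are also sharper than the published ones.

The ingredients have precedents. The eigenvalue band, and strong convexity on it, were used for computation by d'Aspremont et al. (2008). Loh & Wainwright (2015, 2017) analysed nonconvex estimators through side constraints and first-order conditions. Sun et al. (2017) and Soloff et al. (2020) paired the covariance error with the precision error, as we do. Our bound for the means is the usual basic inequality for the lasso (Bühlmann & van de Geer, 2011), and controlling only the noise in excess of the penalty level is in the spirit of Sun & Zhang (2013). Our contribution is to combine these devices so that the joint problem separates.

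The theorem cannot be proved exactly as printed, because it allows tuning parameters for which its conclusion is false. Section 3 gives the corrected statement and shows that each correction is needed. It then treats the other two theorems of Xu et al. (2015). All proofs are in the Appendix, and the proof of the main theorem uses none of the others.

## 2. Methodology

### 2·1. *Model and notation*

Let $(y_i,x_i)$ $(i=1,\ldots,n)$ be independent, with $\mathrm{pr}(y_i=k)=\omega_k^*$ $(k=1,\ldots,K)$ and $x_i=\mu^*_{y_i}+\varepsilon_i$. The errors $\varepsilon_i$ are $N_p(0,\Sigma^*)$ and independent of the labels, and $p\ge2$. Write $\Sigma^*=(\sigma_{jl})$ and $\Omega^*=(\Sigma^*)^{-1}$. The dimension, parameters and tuning parameters may depend on $n$.

Let $\pi_k$ and $\bar x_k$ be the sample proportion and sample mean of class $k$. Stack the class means into vectors $\mu,\bar x\in\mathbb R^{Kp}$, and put $S(\mu)=n^{-1}\sum_i(x_i-\mu_{y_i})(x_i-\mu_{y_i})^{\mathrm T}$. Then
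$$
S(\mu)=S(\bar x)+B(\mu),\qquad B(\mu)=\sum_k\pi_k(\mu_k-\bar x_k)(\mu_k-\bar x_k)^{\mathrm T}. \tag{1}
$$

For matrices, $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$ are the operator and Frobenius norms, and $\langle A,B\rangle=\mathrm{tr}(A^{\mathrm T}B)$. We write $x_+=\max(x,0)$.

### 2·2. *The criterion and a restricted maximizer*

For $\lambda_1,\lambda_2\ge0$, the criterion of Xu et al. (2015) is
$$
Q(\omega,\mu,\Omega)=\sum_k\pi_k\log\omega_k+\tfrac12\log|\Omega|-\tfrac12\mathrm{tr}\{S(\mu)\Omega\}-\lambda_1P(\mu)-\lambda_2J(\Omega), \tag{2}
$$
where $\omega$ is a probability vector, $\Omega$ is positive definite, and
$$
P(\mu)=\sum_j\sum_{k<l}|\mu_{kj}-\mu_{lj}|,\qquad J(\Omega)=\sum_{j\ne l}|\Omega_{jl}|.
$$

With $\kappa_1$ and $\kappa_2$ as in Condition 1 below, let $\mathcal C$ be the compact convex set of symmetric matrices whose eigenvalues lie in $[1/(2\kappa_2),\,2/\kappa_1]$. A *restricted maximizer* is a global maximizer of (2) subject to $\Omega\in\mathcal C$. One exists whenever every class is observed: the best $\omega$ is $\hat\omega=\pi$, and by (1) the criterion tends to $-\infty$ as $\|\mu\|_2\to\infty$, uniformly over $\mathcal C$. The restriction is only a device for locating a local maximizer of the original problem.

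## 3. Asymptotic properties

Let $a$ be the number of nonzero off-diagonal entries of $\Omega^*$. Let $b$ be the number of triples $(k,l,j)$ with $k<l$ and $\mu^*_{kj}\ne\mu^*_{lj}$. We use two conditions, which follow from Conditions 1 and 2 of Xu et al. (2015).

*Condition* 1. The eigenvalues of $\Sigma^*$ lie in a fixed interval $(\kappa_1,\kappa_2)$, where $0<\kappa_1<\kappa_2<\infty$.

*Condition* 2. For some constant $c_0>0$, $\min_k\pi_k\ge c_0$ with probability tending to one. In particular, $K\le1/c_0$.

**Theorem 1.** *Assume Conditions* 1 *and* 2, *and let*
$$
\lambda_2^2\ge\kappa_2^2\log p/(2n). \tag{3}
$$

(i) *If $p/n+a\lambda_2^2+b\lambda_1^2\to0$, then with probability tending to one any restricted maximizer $(\hat\omega,\hat\mu,\hat\Omega)$ is a local maximizer of the unrestricted criterion* (2). *Moreover, $\|\hat\omega-\omega^*\|_2^2=O_{\mathrm p}(1/n)$ and*
$$
\|\hat\mu-\mu^*\|_2^2=O_{\mathrm p}(p/n+b\lambda_1^2),\qquad
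\|\hat\Omega-\Omega^*\|_{\mathrm F}^2=O_{\mathrm p}(p/n+a\lambda_2^2+b^2\lambda_1^4).
$$

(ii) *In particular, suppose that $(p+a)\log p/n\to0$ and*
$$
b\lambda_1^2=O(p\log p/n),\qquad a\lambda_2^2=O\{(p+a)\log p/n\}. \tag{4}
$$
*Then with probability tending to one* (2) *has a local maximizer, which satisfies*
$$
\|\hat\omega-\omega^*\|_2^2=O_{\mathrm p}\Big(\frac1n\Big),\quad
\|\hat\mu-\mu^*\|_2^2=O_{\mathrm p}\Big(\frac{p\log p}n\Big),\quad
\|\hat\Omega-\Omega^*\|_{\mathrm F}^2=O_{\mathrm p}\Big\{\frac{(p+a)\log p}n\Big\}. \tag{5}
$$

The rates (5) are those of Theorem 1 of Xu et al. (2015). Their growth condition is $(p+a)(\log p)^m/n=O(1)$ for some $m>1$. It implies ours: use $a\le p^2$ when $p\le n^{1/4}$, and $(\log p)^{1-m}\to0$ otherwise. We need no bound on the size of the means and no lower bound on $\lambda_1$. Since $b\le K^2p$, the customary choice $\lambda_1^2=O(\log p/n)$ and $\lambda_2^2=C\log p/n$, with $C\ge\kappa_2^2/2$, always satisfies (3) and (4).

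In place of (3) and (4), the published theorem asks only that $\log p/n=O(\lambda_1^2)$ and $\log p/n=O(\lambda_2^2)$. The next result shows that this is insufficient. From now on, a local maximizer means an estimator that locally maximizes (2) with probability tending to one.

**Proposition 1.** *Let $K=2$, and assume Conditions* 1 *and* 2 *and $(p+a)\log p/n\to0$. Suppose that some local maximizer satisfies* (5).

(i) *If the nonzero mean differences are bounded away from zero, then the first bound in* (4) *holds.*

(ii) *If the nonzero entries of $\Omega^*$ are bounded away from zero, then the second bound in* (4) *holds.*

(iii) *If $\Sigma^*=\sigma I$ for a constant $\sigma$ and $p\to\infty$, then $\liminf n\lambda_2^2/\log p\ge\sigma^2/2$.*

*Remark* 1. Thus neither bound in (4) can be omitted. For example, the published hypotheses allow $\lambda_1=1$, which is incompatible with (5) as soon as $b=1$ and the nonzero mean difference is fixed. Since $\sigma$ may be arbitrarily close to $\kappa_2$, the constant in (3) cannot be lowered. The second bound in (4) corresponds to Condition (B) of Lam & Fan (2009).

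We turn to classification with $K=2$. Put $\delta^*=\mu_1^*-\mu_2^*$, $\hat\delta=\hat\mu_1-\hat\mu_2$ and $\Delta^2=\delta^{*\mathrm T}\Omega^*\delta^*$. Assign $x$ to class 1 when
$$
\hat\delta^{\mathrm T}\hat\Omega\{x-(\hat\mu_1+\hat\mu_2)/2\}+\tau\ge0,\qquad \tau=O_{\mathrm p}(n^{-1/2}).
$$
This covers $\tau=0$, and also $\tau=\log(\hat\omega_1/\hat\omega_2)$ for equiprobable classes. As in Shao et al. (2011), let $R_n$ be the average of the two error probabilities given the training data. Its smallest value over all rules is $R_{\mathrm{OPT}}=\Phi(-\Delta/2)$, where $\Phi$ is the standard normal distribution function.

**Theorem 2.** *Let $K=2$. Assume Conditions* 1 *and* 2, *$p=O(n)$, $\log p/n=o(\lambda_1^2)$ and $\liminf\Delta>0$. Let a local maximizer satisfy $\max_{k,j}|\hat\mu_{kj}-\mu_{kj}^*|^2=O_{\mathrm p}(\rho_1)$ and $\|\hat\Omega-\Omega^*\|^2=O_{\mathrm p}(\rho_2)$, where*
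$$
c_n=\max\Big\{\rho_2^{1/2},\ \frac1{\Delta n^{1/2}},\ \frac{(b\rho_1)^{1/2}}{\Delta}\Big\}\to0.
$$
*Then:*

(i) $R_n=\Phi[-\{1+O_{\mathrm p}(c_n)\}\Delta/2]$;

(ii) *if $\Delta$ is bounded, $R_n/R_{\mathrm{OPT}}-1=O_{\mathrm p}(c_n)$;*

(iii) *if $\Delta\to\infty$, $R_n-R_{\mathrm{OPT}}\to0$ in probability;*

(iv) *if $c_n\Delta^2\to0$, $R_n/R_{\mathrm{OPT}}\to1$ in probability.*

This contains Theorem 3 of Xu et al. (2015), which inherits the conditions of their Theorem 2, including their Condition 3. That condition requires $p\lambda_1^2\to\infty$, which together with $p\log p/n\to0$ gives $\log p/n=o(\lambda_1^2)$. It also requires the smallest nonzero $|\delta_j^*|$ to diverge, so $\Delta\to\infty$. Finally, their $c_n$ is at least ours, because $b\ge1$.

Theorem 2 of Xu et al. (2015) asserts that the zeros of $\Omega^*$ and of the mean differences are estimated as zero with probability tending to one. Both assertions can fail, through the irrepresentability obstruction known for the lasso (Zhao & Yu, 2006) and the graphical lasso (Meinshausen, 2008).

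**Proposition 2.** *Take two equiprobable classes, $p=\lfloor n^{2/3}\rfloor$, $\lambda_1^2=\lambda_2^2=p\log p/n$ and $\delta^*=(n,n,0,\ldots,0)^{\mathrm T}$. Let $\Omega^*$ be the identity matrix, except that $\Omega^*_{13}=\Omega^*_{31}=\Omega^*_{23}=\Omega^*_{32}=3/5$. Then local maximizers satisfying* (5) *exist. For each of them, with probability tending to one, both $\hat\delta$ and $\hat\Omega$ have a nonzero entry whose true value is zero.*

*Remark* 2. This example meets all the hypotheses of their Theorem 2, with $\rho_1=\rho_2=p\log p/n$. Their Condition 3 holds because $\lambda_1p^{1/2}$ is of order $n^{1/6}(\log p)^{1/2}$, while in their notation $\alpha_n^{\max}=0$ and $\alpha_n^{\min}=n$.

## Appendix

### *Technical proofs*

We work on the event $\min_k\pi_k\ge c_0$. The symbol $\lesssim$ hides constants that depend only on $\kappa_1$, $\kappa_2$ and $c_0$. Write
$$
D=\hat\Omega-\Omega^*,\qquad \hat\Sigma=\hat\Omega^{-1},\qquad G=S(\mu^*)-\Sigma^*,\qquad s=(2\log p/n)^{1/2}.
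$$
From (1) and $\Sigma^*-\hat\Sigma=\Sigma^*D\hat\Sigma$,
$$
S(\hat\mu)-\hat\Sigma=\Sigma^*D\hat\Sigma+G+B(\hat\mu)-B(\mu^*). \tag{A1}
$$

***Proof of Theorem* 1.** Steps 1 and 2 are deterministic. They bound the errors in terms of
$$
v=\|\bar x-\mu^*\|_2,\qquad \xi=\Big\{\sum_jG_{jj}^2+\sum_{j\ne l}(|G_{jl}|-2\lambda_2)_+^2\Big\}^{1/2},
$$
and Step 3 bounds these two quantities.

*Step* 1: *the means.* Put $u=\|\hat\mu-\bar x\|_2$. Only $b$ terms of $P(\mu^*)$ are nonzero, and $\sum_{k<l}(g_k-g_l)^2\le K\sum_kg_k^2$ for all real $g_1,\ldots,g_K$. The triangle and Cauchy–Schwarz inequalities therefore give
$$
P(\mu^*)-P(\hat\mu)\le(Kb)^{1/2}\|\hat\mu-\mu^*\|_2\le(Kb)^{1/2}(u+v).
$$
By (1) and $\hat\Omega\in\mathcal C$, the inequality $Q(\hat\omega,\hat\mu,\hat\Omega)\ge Q(\hat\omega,\mu^*,\hat\Omega)$ implies
$$
\frac{c_0}{2\kappa_2}u^2\le\frac2{\kappa_1}v^2+2\lambda_1(Kb)^{1/2}(u+v).
$$
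Solving this quadratic inequality gives
$$
\|\hat\mu-\mu^*\|_2\le u+v\lesssim v+b^{1/2}\lambda_1. \tag{A2}
$$

*Step* 2: *the precision matrix.* For $0<\eta\le1$, the matrix $\hat\Omega-\eta D$ lies in $\mathcal C$, so substituting it for $\hat\Omega$ cannot increase $Q$. By convexity, the substitution changes $J$ by at most $\eta\{J(\Omega^*)-J(\hat\Omega)\}$. Divide by $\eta$ and let $\eta\downarrow0$ to obtain
$$
\langle S(\hat\mu)-\hat\Sigma,D\rangle\le2\lambda_2\{J(\Omega^*)-J(\hat\Omega)\}\le4\lambda_2a^{1/2}\|D\|_{\mathrm F}-2\lambda_2J(D).
$$
The last inequality holds because $|\Omega^*_{jl}|-|\hat\Omega_{jl}|$ equals $-|D_{jl}|$ when $\Omega_{jl}^*=0$, and is at most $|D_{jl}|$ at the other $a$ off-diagonal positions.

Expand the left-hand side by (A1). Its terms satisfy
$$
\begin{aligned}
\langle\Sigma^*D\hat\Sigma,D\rangle&=\|(\Sigma^*)^{1/2}D\hat\Sigma^{1/2}\|_{\mathrm F}^2\ge\tfrac12\kappa_1^2\|D\|_{\mathrm F}^2,\\
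\langle G,D\rangle&\ge-2\lambda_2J(D)-\xi\|D\|_{\mathrm F},\\
\langle B(\hat\mu)-B(\mu^*),D\rangle&\ge-(u^2+v^2)\|D\|_{\mathrm F}.
\end{aligned}
$$
The first line uses $\hat\Omega\in\mathcal C$, and the other two use the Cauchy–Schwarz inequality. The terms in $J(D)$ cancel, and (A2) then gives
$$
\|D\|_{\mathrm F}\lesssim\xi+a^{1/2}\lambda_2+v^2+b\lambda_1^2. \tag{A3}
$$

*Step* 3: *the noise.* Direct calculation gives $E\|\pi-\omega^*\|_2^2\le1/n$, $E(v^2\mid y_1,\ldots,y_n)\lesssim p/n$ and $E(G_{jj}^2)\le2\kappa_2^2/n$.

For $j\ne l$, the product $\varepsilon_{ij}\varepsilon_{il}$ is distributed as $\alpha_+z_1^2+\alpha_-z_2^2$, where $z_1,z_2$ are independent standard normal variables and $\alpha_\pm=\{\sigma_{jl}\pm(\sigma_{jj}\sigma_{ll})^{1/2}\}/2$. This follows by taking the sum and difference of the two standardized errors. Also, $|\alpha_\pm|\le(\sigma_{jj}+\sigma_{ll}+2|\sigma_{jl}|)/4\le\kappa_2/2$. The logarithmic series gives the familiar bound
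$$
\log E\,e^{\theta(z_1^2-1)}=-\theta-\tfrac12\log(1-2\theta)\le\theta^2/(1-2|\theta|)\qquad(|\theta|<1/2).
$$

Put $t=ns/\kappa_2$. Then $\pm tG_{jl}$ is distributed as a sum of $2n$ independent terms $\theta(z^2-1)$ with $|\theta|\le s/2$. Since $p\le n$ eventually,
$$
\log E\,e^{\pm tG_{jl}}\le\log p/(1-s)=\log p+o(1).
$$
By (3), $2\lambda_2t\ge2\log p$. Using $x_+^2\le e^x$, we obtain, uniformly in $j\ne l$,
$$
E(|G_{jl}|-2\lambda_2)_+^2\le t^{-2}e^{-2\lambda_2t}E\,e^{t|G_{jl}|}=O\{1/(np)\}.
$$
Hence $E(\xi^2)=O(p/n)$.

Inserting these bounds in (A2) and (A3) gives the rates in (i). In particular, $\|D\|<1/(2\kappa_2)$ with probability tending to one. On that event $\hat\Omega$ is interior to $\mathcal C$, so the restricted maximizer is a local maximizer of the unrestricted criterion. Part (ii) follows by substituting (4) into (i). ∎

The remaining proofs have $K=2$. Put $h=\hat\delta-\delta^*$ and $e=\bar x_1-\bar x_2-\delta^*$. Write $h=h_0+h_1$, where $h_1$ is supported on the support of $\delta^*$ and $h_0$ on its complement.

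At a local maximizer, the first-order conditions for the means are $\pi_1\hat\Omega(\bar x_1-\hat\mu_1)=\lambda_1w=-\pi_2\hat\Omega(\bar x_2-\hat\mu_2)$. Rearranging them, and adding the condition for $\Omega$, gives
$$
\sum_k\pi_k(\hat\mu_k-\bar x_k)=0,\qquad
\pi_1\pi_2\hat\Omega(e-h)=\lambda_1w,\qquad
\hat\Sigma-S(\hat\mu)=2\lambda_2Z. \tag{A4}
$$
Here $Z_{jj}=0$. The entries $w_j$ and $Z_{jl}$ $(j\ne l)$ lie in $[-1,1]$, and equal the signs of $\hat\delta_j$ and $\hat\Omega_{jl}$ when these are nonzero. In each proof below $\|D\|=o_{\mathrm p}(1)$, so we may assume that $\hat\Omega\in\mathcal C$.

***Proof of Proposition* 1.** In case (i), (5) implies that $|w_j|=1$ on the support of $\delta^*$ with probability tending to one. Then (A4) gives $b\lambda_1^2\lesssim\|e-h\|_2^2=O_{\mathrm p}(p\log p/n)$. The left-hand side is nonrandom, so (i) follows.

By (A1), (A4) and (5),
$$
\|G+2\lambda_2Z\|_{\mathrm F}^2=O_{\mathrm p}\{(p+a)\log p/n\}. \tag{A5}
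$$
In case (ii), with probability tending to one, $|Z_{jl}|=1$ at all $a$ nonzero off-diagonal positions of $\Omega^*$. The sum of $G_{jl}^2$ over these positions has expectation $O(a/n)$, so (A5) proves (ii).

In case (iii), $a=0$, and (A5) gives $\xi^2=O_{\mathrm p}(ps^2)$. If the conclusion fails, there are constants $0<\gamma<\gamma'<1$ such that $2\lambda_2\le\gamma\sigma s$ along a subsequence. Let $M_j$ count the indices $l\ne j$ with $|G_{jl}|>\gamma'\sigma s$.

Given $\varepsilon_{1j},\ldots,\varepsilon_{nj}$, these $G_{jl}$ are independent $N\{0,\sigma(\sigma+G_{jj})/n\}$ variables. Thus $M_j$ is conditionally binomial with mean $p^{1-\gamma'^2+o_{\mathrm p}(1)}$, and it diverges in probability. The $M_j$ are identically distributed, so for each fixed $L$ the expected fraction of indices with $M_j\le L$ tends to zero. Consequently, along the subsequence,
$$
\xi^2/(ps^2)\ge(\gamma'-\gamma)^2\sigma^2p^{-1}\sum_jM_j\to\infty
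$$
in probability, a contradiction. ∎

***Proof of Theorem* 2.** Given the labels, $e$ is centred normal with covariance $\Sigma^*/(n\pi_1\pi_2)$. Hence $\|e\|_2=O_{\mathrm p}(1)$ and $\|\Omega^*e\|_\infty=O_{\mathrm p}(s)=o_{\mathrm p}(\lambda_1)$. Since $h_0^{\mathrm T}w=\|h_0\|_1$, (A4) gives
$$
h_0^{\mathrm T}\hat\Omega(h_0+h_1)\le h_0^{\mathrm T}De+(\|\Omega^*e\|_\infty-\lambda_1)\|h_0\|_1.
$$
With probability tending to one the last term is nonpositive, and then $\|h_0\|_2\lesssim\|h_1\|_2+\|D\|\,\|e\|_2$. As $\|h_1\|_2^2=O_{\mathrm p}(b\rho_1)$ and $1/\Delta=O(1)$, it follows that $\|h\|_2=O_{\mathrm p}(c_n\Delta)$.

Put $\hat\beta=\hat\Omega\hat\delta$ and $\beta^*=\Omega^*\delta^*$. Then $\|\hat\beta-\beta^*\|_2=\|\hat\Omega h+D\delta^*\|_2=O_{\mathrm p}(c_n\Delta)$, so
$$
\hat\beta^{\mathrm T}\delta^*=\Delta^2\{1+O_{\mathrm p}(c_n)\},\qquad
\hat\beta^{\mathrm T}\Sigma^*\hat\beta=\Delta^2\{1+O_{\mathrm p}(c_n)\}.
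$$

By the first equation in (A4), the error in the midpoint $(\hat\mu_1+\hat\mu_2)/2$ is $\nu=\bar\varepsilon+(\pi_2-\pi_1)h/2$, where $\bar\varepsilon=n^{-1}\sum_i\varepsilon_i$. We have $\beta^{*\mathrm T}\bar\varepsilon\sim N(0,\Delta^2/n)$ and $\|\bar\varepsilon\|_2=O_{\mathrm p}(1)$. Therefore
$$
\hat\beta^{\mathrm T}\nu-\tau=O_{\mathrm p}(\Delta n^{-1/2}+c_n\Delta+c_n\Delta^2+n^{-1/2})=O_{\mathrm p}(c_n\Delta^2).
$$

The two conditional error probabilities are
$$
\Phi\bigg\{\frac{-\hat\beta^{\mathrm T}\delta^*/2\pm(\hat\beta^{\mathrm T}\nu-\tau)}{(\hat\beta^{\mathrm T}\Sigma^*\hat\beta)^{1/2}}\bigg\}.
$$
Both have the form in (i), and by monotonicity so does their average. The Mills ratio bound $\Phi'(x)/\Phi(-x)\le1+x$ $(x\ge0)$ and the mean value theorem now give $\log(R_n/R_{\mathrm{OPT}})=O_{\mathrm p}(c_n\Delta^2)$. This proves (ii) and (iv). In case (iii), both rates tend to zero. ∎

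***Proof of Proposition* 2.** The eigenvalues of $\Omega^*$ are $1$ and $1\pm3\sqrt2/5$, while $a=4$ and $b=2$. Existence therefore follows from Theorem 1. Write $\lambda=\lambda_1=\lambda_2$. By (5), $w_1=w_2=Z_{13}=Z_{23}=1$ with probability tending to one.

Since $\|e\|_2=o_{\mathrm p}(\lambda)$ and $\|h\|_2=O_{\mathrm p}(\lambda)$, (A4) gives $w=-\pi_1\pi_2\Omega^*h/\lambda+o_{\mathrm p}(1)$ in Euclidean norm. On the event $h_0=0$, this yields
$$
w_3=\tfrac35(w_1+w_2)+o_{\mathrm p}(1)=\tfrac65+o_{\mathrm p}(1).
$$
As $|w_3|\le1$, the probability of that event tends to zero.

Next, $G_{jl}=O_{\mathrm p}(n^{-1/2})$ for fixed $j,l$, and $\|B(\hat\mu)-B(\mu^*)\|_{\mathrm F}=O_{\mathrm p}(\lambda^2)$. Hence (1) and (A4) give $\hat\Sigma_{jl}=\sigma_{jl}+2\lambda Z_{jl}+o_{\mathrm p}(\lambda)$ for $j,l\le3$.

Consider the event that $\hat\Omega$ vanishes wherever $\Omega^*$ does. Variables 1 and 2 are then conditionally independent given variable 3 under both Gaussian laws, so $\hat\Sigma_{12}\hat\Sigma_{33}=\hat\Sigma_{13}\hat\Sigma_{23}$ and $\sigma_{12}\sigma_{33}=\sigma_{13}\sigma_{23}$. Also, $\Omega^*\Sigma^*=I$ gives $\sigma_{13}=\sigma_{23}=-3\sigma_{33}/5$. Subtracting the two product identities and dividing by $2\lambda\sigma_{33}$ yields
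$$
Z_{12}=(\sigma_{13}+\sigma_{23})/\sigma_{33}+o_{\mathrm p}(1)=-\tfrac65+o_{\mathrm p}(1).
$$
As $|Z_{12}|\le1$, the probability of this event also tends to zero. ∎
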